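# Two directions suffice: the sharp limit of directional exact penalization

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C31, 49J52, 57R25

**Keywords:** Exact penalization; Directional minimal time function; Good directions; Non-Lipschitz objective; Euler characteristic

**Abstract.** If the directional minimal time function is finite and continuous near a solution, it penalizes exactly every objective which is Lipschitz along the chosen direction. Suppose that such a direction exists at every boundary point of a nonempty closed bounded feasible set, in a normed space of dimension at least two. We show that two linearly independent directions of this kind must coexist at some point, and that the number two is sharp in every such space. In dimension at least three, our examples have continuous objectives which are penalized exactly by a minimal time function at every solution, and by the distance function at none. Their feasible sets are arbitrarily small deformations of any given bounded convex body in infinite dimensions, and of any given compact smooth domain with connected boundary and zero Euler characteristic in finite dimensions.

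## 1. Introduction

An exact penalty turns a local solution of a constrained problem into an unconstrained local minimum. For a Lipschitz objective $s$ and a closed feasible set $M$, Clarke [1, Proposition 2.4.3] showed that a multiple of $d(\cdot,M)$ has this property; see Ye [2] for the vector case. Apetrii, Durea and Strugariu [3] replaced the distance by the directional minimal time function of Nam and Zălinescu [4],
$$T_u(x,M):=\inf\{t\ge 0\mid x+tu\in M\}.$$
Their Theorem 2.1 rests on the inequality $d(\cdot,M)\le\|u\|T_u(\cdot,M)$. It keeps the full Lipschitz assumption, and its penalty may be infinite.

One would like a real-valued continuous penalty and as little Lipschitz continuity as possible. At a given point, it is enough to find one direction $u$ such that $T_u(\cdot,M)$ is continuous nearby and $s$ is Lipschitz along $u$. Since the solution is not known in advance, it is natural to require such a direction at every boundary point. Different directions must then overlap. If $n$ independent ones overlap in $\mathbb R^n$, the objective is Lipschitz there and we are back in Clarke's setting.

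The aim of this paper is to find how many directions are forced to overlap. For closed bounded feasible sets, the answer is **two, in every normed space of dimension at least two**. For a compact smooth domain with connected boundary in $\mathbb R^n$, $n\ge3$, taken up to homeomorphism, the answer is $2$ if its Euler characteristic vanishes and $n$ otherwise. In the first case the directions can be taken from any prescribed positively spanning set, so $n+1$ directions serve the whole boundary. In infinite dimensions, even the unit ball has small deformations with overlap two.

The closest earlier work is that of Ball and Zarnescu [5] on the good directions of bounded $C^0$ domains in $\mathbb R^n$. They proved that a nonzero Euler characteristic forces a Lipschitz boundary portion, which is the source of the value $n$ above. We know of no published example with fewer than $n$ independent good directions at every boundary point. The paper [5] also asserts that a Lipschitz portion always exists in $\mathbb R^3$. Our result contradicts that assertion (Remark 4.3). For sets of directions and for the penalization of directional minima, the reader may consult [6,7].

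Several ideas in the proofs come from elsewhere. Prescribing a gradient outside an exceptional set by fine oscillations is familiar from Alberti [8]. Following a homotopy of tangent planes by small nested folds is the idea of the wrinkled embeddings of Eliashberg and Mishachev [9]. Here we must avoid critical points, arrange that only consecutive generations of folds meet, and keep all constants independent of the dimension.

Section 2 contains the lower bound. Section 3 contains the deformation theorem and an explicit example in $\mathbb R^3$. In Section 4 we construct the extremal optimization problems.

Throughout, $X$ is a real normed space, $S_X$ is its unit sphere and $B(x,r)$ is an open ball. For locally Lipschitz $f$, we denote by $\operatorname{lip}f(x)$ the infimum of the Lipschitz constants of $f$ on neighborhoods of $x$. For continuous $f$ we put
$$f^\circ(x;u):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tu)-f(y)}{t}.$$
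This is upper semicontinuous in $x$, and sublinear in $u$ if $f$ is locally Lipschitz. If $f^\circ(\cdot;u)\le-1$ on $[x,x+tu]$ with $t\ge0$, then $f(x+tu)\le f(x)-t$.

## 2. A lower bound

Let $\emptyset\ne M\subset X$ be closed, let $s:X\to\mathbb R$, and consider the problem
$$(\mathcal P)\qquad \min s(x)\quad\text{subject to } x\in M.$$
Let $\bar x\in\operatorname{bd}M$ and $u\in S_X$. We say that:

- $u$ is *good* at $\bar x$ if $T_u(\cdot,M)$ is finite and continuous on a neighborhood of $\bar x$;
- $s$ is *Lipschitz along* $u$ around $\bar x$, with constant $L$, if $|s(x+tu)-s(x)|\le L|t|$ for all $x$ near $\bar x$ and all small $|t|$;
- $u$ is *admissible* at $\bar x$ if both properties hold.

Each property persists at nearby boundary points. The next two facts are elementary. The first is a local form of [4, Corollary 2.9 and Proposition 2.10], and it identifies goodness with the classical segment property.

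**Proposition 2.1.** *The direction $u$ is good at $\bar x$ if and only if there is $r>0$ such that*
$$x+tu\in\operatorname{int}M\quad\text{for all } x\in M\cap B(\bar x,r),\ 0<t<r. \tag{2.1}$$

**Proof.** Write $T=T_u(\cdot,M)$. Suppose that $T$ is finite and continuous on $B(\bar x,2r)$. A ray of direction $u$ cannot leave $M$ inside this ball, because $T$ would jump at the initial point of a gap. Take $x,t$ as in (2.1). For $y$ near $x$ we have $T(y)<t$, whence $y+tu\in M$. This proves (2.1).

Conversely, (2.1) gives $\bar x+\frac r2u\in\operatorname{int}M$. So for $x$ near $\bar x$ we have $T(x)\le r/2$ and $x+T(x)u\in M\cap B(\bar x,r)$. Then $x+(T(x)+t)u\in\operatorname{int}M$ for small $t>0$, and $T$ is upper semicontinuous at $x$. It is lower semicontinuous because $M$ is closed. ∎

**Proposition 2.2.** *Let $\bar x\in\operatorname{bd}M$ be a local solution of $(\mathcal P)$, and let $u$ be admissible at $\bar x$ with constant $L$. Then $\bar x$ is an unconstrained local minimum of $s+LT_u(\cdot,M)$.*

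**Proof.** For $x$ near $\bar x$, the number $t=T_u(x,M)$ is small and $x+tu\in M$. Hence $s(\bar x)\le s(x+tu)\le s(x)+Lt$. ∎

We now bound the number of directions from below. Part (ii) is essentially [5, Theorem 7.1]; we include a short proof which also accounts for the objective.

**Theorem 2.3.** *Let $\dim X\ge2$, let $M$ be bounded, and suppose that every boundary point of $M$ has an admissible direction belonging to a set $U\subset S_X$.*

*(i) Some boundary point has two linearly independent admissible directions.*

*(ii) Let $X=\mathbb R^n$, and let $M$ be homeomorphic to a compact polyhedron with Euler characteristic $\chi(M)\ne0$. Then some boundary point has $n$ linearly independent admissible directions, and $s$ is Lipschitz around that point.*

*(iii) If $X=\mathbb R^n$, then $0\in\operatorname{int}\operatorname{conv}U$. In particular, $U$ has at least $n+1$ elements.*

**Proof.** (i) If $u$ is good at $x\in\operatorname{bd}M$, then (2.1) gives
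$$x+tu\in\operatorname{int}M,\qquad x-tu\notin M\qquad\text{for small } t>0. \tag{2.2}$$
In particular, $-u$ is not good at $x$. If (i) fails, each boundary point therefore has exactly one admissible direction, and this direction is locally constant.

Let $u$ be its value at some $x_0$, and take $w$ independent of $u$. The boundary points in $x_0+\operatorname{span}\{u,w\}$ with admissible direction $u$ form a nonempty compact set $C$. Choose $x\in C$ with maximal $w$-coordinate. By (2.2), for small $t>0$ and then small $\delta>0$, the segment $[x+\delta w-tu,\,x+\delta w+tu]$ contains a boundary point. This point is close to $x$, so it lies in $C$. This contradicts maximality.

(ii) Suppose that no boundary point has $n$ independent admissible directions. Cover $\operatorname{bd}M$ by finitely many balls $B_j=B(x_j,r_j/2)$, $j\ge1$, where (2.1) holds for $(x_j,r_j,u_j)$ and $u_j$ is admissible throughout $\operatorname{bd}M\cap\overline{B_j}$. Let $C$ be the set of points $x$ for which $\{u_j\mid x\in\overline{B_j}\}$ spans $X$. It is closed and misses $\operatorname{bd}M$. Choose $u_0\in S_X$ outside all proper subspaces spanned by some of the $u_j$, and put
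$$\mu_0=d(\cdot,X\setminus M),\qquad \mu_j=d(\cdot,C\cup(X\setminus B_j)),\qquad f_t(x)=x+t\sum_{j\ge0}\mu_j(x)u_j .$$
Add the terms one at a time, starting with $j=0$. By (2.1), for all small $t>0$ we get $f_t(M)\subset M$ and $f_t(\operatorname{bd}M)\subset\operatorname{int}M$. At an interior point, $\mu_0>0$ and the other active directions span a proper subspace, so the point is not fixed. Thus $f_t:M\to M$ has no fixed point and is homotopic to the identity. The Lefschetz fixed point theorem gives $\chi(M)=0$, a contradiction. Finally, a function which is Lipschitz along each vector of a basis around a point is Lipschitz around it.

(iii) Let $x$ maximize a nonzero linear functional $\xi$ on $M$. By (2.2), $\langle\xi,u\rangle<0$ for some $u\in U$. Since $\xi$ is arbitrary, the claim follows by separation. ∎

## 3. A deformation tool

In this section $\Omega\subset X$ is open. Closed sets, supports and local finiteness are relative to $\Omega$. We use paracompactness and locally Lipschitz partitions of unity. An *$\varepsilon$-deformation in $\Omega$* is a homeomorphism $\Phi$ of $X$ which is the identity outside $\Omega$ and satisfies $\|\Phi(x)-x\|\le\varepsilon$ for all $x$.

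A *tolerance* is a function $\eta:\Omega\to(0,\infty)$ which is locally bounded away from zero. For every tolerance $\eta$ there is a locally Lipschitz function $\sigma$ with
$$0<\sigma\le\eta,\qquad\operatorname{lip}\sigma\le\eta. \tag{3.1}$$
Indeed, take a locally finite open cover $(O_i)$ with $\eta_i:=\inf_{\overline{O_i}}\eta>0$, and put $\sigma=\max_i\eta_i\min\{1,d(\cdot,X\setminus O_i)\}$.

The first lemma converts small changes of a function into a deformation of its level sets.

**Lemma 3.1.** *Let $\varepsilon>0$, and let $(W_\alpha)$ be a locally finite family of subsets of $\Omega$ with a linearly ordered index set. There is a tolerance $\eta$ with the following property.*

*Let $f,h_\alpha$ be continuous on $\Omega$, with $\operatorname{supp}h_\alpha\subset W_\alpha$ and $|h_\alpha|\le\eta$. Put $f_\alpha=f+\sum_{\alpha'<\alpha}h_{\alpha'}$. Suppose that for every $\alpha$ there is $u_\alpha\in S_X$ such that*
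$$f_\alpha^\circ(\cdot;u_\alpha)<-1,\qquad (f_\alpha+h_\alpha)^\circ(\cdot;u_\alpha)<-1 \tag{3.2}$$
*on $\operatorname{supp}h_\alpha$. Then $(f+\sum_\alpha h_\alpha)\circ\Phi=f$ on $\Omega$ for some $\varepsilon$-deformation $\Phi$ in $\Omega$.*

**Proof.** Let $4\rho(x)$ be the supremum of the radii $r\le\varepsilon$ such that $B(x,r)$ lies in $\Omega$ and meets only finitely many $W_\alpha$. Then $\rho$ is positive and $1$-Lipschitz. Let $m(x)$ be one plus the number of indices for which $W_\alpha$ meets $B(x,\rho(x))$. This number is locally bounded, so $\eta:=\rho/(8m)$ is a tolerance.

Fix $\alpha$, and let $O$ be the open set where (3.2) holds. We claim that, for $x\in O$, the component of $O\cap(x+\mathbb Ru_\alpha)$ containing $x$ has exactly one point $\Phi_\alpha(x)$ with
$$(f_\alpha+h_\alpha)(\Phi_\alpha(x))=f_\alpha(x), \tag{3.3}$$
and that $\|\Phi_\alpha(x)-x\|\le|h_\alpha(x)|$.

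Uniqueness follows from strict monotonicity. If $h_\alpha(x)>0$, move from $x$ in the direction $u_\alpha$. Inside $O$, both functions in (3.2) decrease at least at unit rate. As long as $f_\alpha+h_\alpha\ge f_\alpha(x)$, we have $h_\alpha>0$, so the moving point stays in $O$. Hence (3.3) is reached within distance $h_\alpha(x)<\rho(x)$. If $h_\alpha(x)<0$, move in the opposite direction. If $h_\alpha(x)=0$, then $\Phi_\alpha(x)=x$.

A slightly prolonged segment $[x,\Phi_\alpha(x)]$ and its small translates lie in $O$. The intermediate value theorem then shows that $\Phi_\alpha$ is continuous on $O$. It is the identity off $\operatorname{supp}h_\alpha$, so it extends continuously by the identity to $\Omega$, and (3.3) still holds. Exchanging $f_\alpha$ and $f_\alpha+h_\alpha$ gives its inverse. Thus $\Phi_\alpha^{\pm1}$ are homeomorphisms of $\Omega$ which fix the points outside $W_\alpha$ and move each $x$ by at most $\eta(x)$.

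Now fix $x_0$, put $\rho_0=\rho(x_0)$, and suppose that $B_0=B(x_0,\rho_0/4)$ meets $W_\alpha$ for exactly $k$ indices. For $y\in B_0$ we have $B_0\subset B(y,\rho(y))$, whence $\eta(y)\le5\rho_0/(32(k+1))$. Apply finitely many maps $\Phi_\alpha^{\pm1}$, with distinct indices, to a point of $B(x_0,\rho_0/16)$. The point travels at most $5\rho_0/32$, stays in $B_0$, and is affected only by those $k$ indices.

Consequently, the compositions of the $\Phi_\alpha$ in increasing order over finite sets of indices stabilize locally, and so do their inverses. The limit $\Phi$ is a homeomorphism of $\Omega$. The required identity follows by applying (3.3) $k$ times in $B_0$. Both $\Phi$ and $\Phi^{-1}$ move $x$ by at most $\rho(x)\le\min\{\varepsilon,d(x,X\setminus\Omega)\}$, so they extend continuously by the identity to $X$. ∎

Next we construct two small functions which imitate a linear functional outside disjoint exceptional sets.

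**Lemma 3.2.** *Let $\phi\in X^*$ and let $\eta$ be a tolerance. There are disjoint closed sets $E_1,E_2\subset\Omega$ and locally Lipschitz functions $f_1,f_2$ such that, for $l=1,2$,*
$$|f_l|\le\eta,\quad \operatorname{lip}f_l\le9\|\phi\|+\eta\ \text{ on }\Omega,\qquad \operatorname{lip}(f_l-\phi)\le\eta\ \text{ on }\Omega\setminus E_l .$$

**Proof.** Put $\Delta_1=[0,\frac1{10}]+\mathbb Z$ and $\Delta_2=[\frac3{10},\frac4{10}]+\mathbb Z$. Then
$$\Delta_1\cap\Delta_2=(2\Delta_1)\cap\Delta_2=\Delta_1\cap(2\Delta_2)=\emptyset. \tag{3.4}$$
Let $q_l$ be the continuous $1$-periodic function with $q_l(0)=0$, slope $-9$ on $\Delta_l$ and slope $1$ elsewhere. Let $\zeta$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $(-\frac34,\frac34)$, and be affine in between. Its integer translates sum to $1$. For $t\in\mathbb R$ and $a>0$ define
$$H_l(t,a)=\sum_{m\in\mathbb Z}\zeta(m+\log_2a)\,2^{-m}q_l(2^mt).$$
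At most two terms are active, and they have $2^{-m}\le2a$. Hence $|H_l|\le2a$, and $H_l$ is $9$-Lipschitz in $t$ and $12$-Lipschitz in $a$.

Take $\sigma$ as in (3.1) for the tolerance $\eta/12$, and put $f_l(x)=H_l(\phi(x),\sigma(x))$. This gives the first two estimates. Let $E_l$ consist of those $x$ for which $2^m\phi(x)\in\Delta_l$ for some integer $m$ with $|m+\log_2\sigma(x)|\le\frac34$. These sets are closed. Two such integers differ by at most one, so $E_1\cap E_2=\emptyset$ by (3.4). If $x\notin E_l$, then $H_l(t,a)-t$ does not depend on $t$ near $(\phi(x),\sigma(x))$. This gives the last estimate. ∎

Fix a locally finite open cover $(W_i)_{i\in I}$ of $\Omega$. A *system of islands* is a family $J=(J_i)_{i\in I}$ of pairwise disjoint, possibly empty, closed sets $J_i\subset W_i$. Its union $|J|$ is closed. Every such system has a *thickening*, that is, a system $K$ with $J_i\subset\operatorname{int}K_i$ for all $i$. For instance, leave empty islands empty and otherwise take
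$$K_i=\Big\{x\in\Omega\ \Big|\ 2d(x,J_i)\le d\Big(x,(X\setminus W_i)\cup\bigcup_{j\ne i}J_j\Big)\Big\}.$$

The following lemma is the key step. It changes a derivative outside the islands without touching the function on the old islands and without joining any two of them.

**Lemma 3.3.** *Let $J$ be a system of islands, $p\in I$, $\phi\in X^*$, and let $\eta$ be a tolerance. Let $\lambda:\Omega\to[0,1]$ be locally Lipschitz with $\operatorname{supp}\lambda\subset W_p$. There are a system of islands $J'$, with $J_i\subset J_i'\subset J_i\cup\operatorname{supp}\lambda$ for all $i$, and a locally Lipschitz function $h$ such that*
$$\operatorname{supp}h\subset\operatorname{supp}\lambda\setminus|J|,\qquad |h|\le\eta,\qquad\operatorname{lip}h\le9\lambda\|\phi\|+\eta, \tag{3.5}$$
$$\operatorname{lip}\big(h-\lambda(x)\phi\big)(x)\le\eta(x)\qquad\text{for every }x\in\Omega\setminus|J'|. \tag{3.6}$$

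**Proof.** Take four successive thickenings $K^1,\dots,K^4$ of $J$. Choose locally Lipschitz $b,b_2:\Omega\to[0,1]$ such that $b=0$ on $|K^1|$, $b=1$ off $|K^2|$, $b_2=0$ on $|K^3|$ and $b_2=1$ off $|K^4|$. Put $b_1=b(1-b_2)$. Then $b_1+b_2\le1$, with equality off $|K^2|$, and
$$\operatorname{supp}b_1\subset|K^4|\setminus|J|,\qquad\operatorname{supp}b_2\cap|K^2|=\emptyset .$$
Put $a_l=\lambda b_l$. Apply Lemma 3.2 with the tolerance $\eta/(1+\operatorname{lip}a_1+\operatorname{lip}a_2)$, and define $h=a_1f_1+a_2f_2$. The product rule gives
$$\operatorname{lip}\big(h-a_1(x)f_1-a_2(x)f_2\big)(x)\le\sum_{l=1}^2|f_l(x)|\operatorname{lip}a_l(x), \tag{3.7}$$
and (3.5) follows.

The closed sets
$$J_i\cup\Big(\operatorname{supp}\lambda\cap\big(K_i^2\cup(K_i^4\cap E_1)\big)\Big)$$
lie in $K_i^4$, so they are pairwise disjoint. The closed set $Q=\operatorname{supp}\lambda\cap\operatorname{supp}b_2\cap E_2\subset W_p$ misses all of them, because it misses $|K^2|$ and $E_1$. Add $Q$ to the set of index $p$, and call the resulting system $J'$.

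Outside $\operatorname{supp}\lambda$, (3.6) is trivial. If $x\in\operatorname{supp}\lambda\setminus|J'|$, then $a_1(x)+a_2(x)=\lambda(x)$, and $x\notin E_l$ whenever $a_l(x)\ne0$. So (3.6) follows from (3.7) and Lemma 3.2. ∎

We can now prove the main tool. Its constants $5$ and $2$ are normalizations, since $g$ and $\beta$ may be rescaled.

**Theorem 3.4.** *Let $g:\Omega\to\mathbb R$ be locally Lipschitz and let $e\in U\subset S_X$. Suppose that $\beta:\Omega\times[0,1]\to X^*$ is norm continuous, $\beta(\cdot,0)=0$, and for every $(x,t)$ there is $u\in U$ with*
$$g^\circ(x;u)+\langle\beta(x,t),u\rangle<-5, \tag{3.8}$$
*where $u=e$ can be used whenever $t=1$. Then for every $\varepsilon>0$ there are a locally Lipschitz function $G$ on $\Omega$, an open cover $(V_j)$ of $\Omega$ and directions $u_j\in U$ such that:*

*(i) $G\circ\Phi=g$ on $\Omega$ for some $\varepsilon$-deformation $\Phi$ in $\Omega$;*

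*(ii) $G^\circ(\cdot;u_j)<-2$ on $V_j$;*

*(iii) every point of $\Omega$ has a neighborhood meeting at most two of the $V_j$.*

**Proof.** *Step 1: discretization.* By compactness of $[0,1]$ and (3.1), there is a continuous $\tau:\Omega\to(0,1]$ such that $\|\beta(x,t)-\beta(x,t')\|\le\frac19$ when $|t-t'|\le\tau(x)$. For integers $r\ge0$ put
$$\gamma_r(x)=\beta(x,\min\{1,r\tau(x)\}).$$
Near each point this sequence is eventually equal to $\beta(\cdot,1)$. Hence there are a locally finite cover $(W_i)_{i\in I}$ by nonempty open sets, integers $m_i\ge1$ and directions $u_{i,r}\in U$ such that:

- $\gamma_r=\beta(\cdot,1)$ on $W_i$ and $u_{i,r}=e$ for $r\ge m_i$;
- $\|\gamma_r(x)-\gamma_r(y)\|\le1$ for all $r$ and all $x,y\in W_i$;
- $g^\circ(x;u_{i,r})+\langle\gamma_r(x),u_{i,r}\rangle<-5$ for all $r$ and all $x\in W_i$.

Choose points $x_i\in W_i$ and a locally Lipschitz partition of unity $(\lambda_i)$ with $\operatorname{supp}\lambda_i\subset W_i$. Put $\phi_{r,i}=\gamma_r(x_i)-\gamma_{r-1}(x_i)$, so that $\|\phi_{r,i}\|\le\frac19$.

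Well-order $I$, and order $A=\{(r,i)\mid i\in I,\ 1\le r\le m_i\}$ lexicographically. The family $(W_i)_{(r,i)\in A}$ is locally finite. Let $\eta$ be the tolerance given for it by Lemma 3.1. Decrease $\eta$ so that
$$\eta(x)\cdot\#\{(r,i)\in A\mid x\in W_i\}\le1. \tag{3.9}$$

*Step 2: the rounds.* Let $J^0$ be the empty system. Round $r\ge1$ starts with a thickening of $J^{r-1}$. For each $(r,i)\in A$ in turn, apply Lemma 3.3 to the current system with the data $i,\phi_{r,i},\eta,\lambda_i$. This gives a function $h_{r,i}$ and a larger system.

At limit stages and at the end of the round, take unions island by island. These unions are disjoint because the systems increase. They are closed because, near any point, only finitely many steps change the system. Call the outcome of the round $J^r$. Then $J_i^{r-1}\subset\operatorname{int}J_i^r$, and the functions of round $r$ have supports disjoint from $|J^{r-1}|$.

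For $B\subset A$ write $g_B=g+\sum_{\alpha\in B}h_\alpha$. Suppose that $B$ contains all indices of the rounds before $r$ and none of the rounds after $r$. We claim that
$$g_B^\circ(x;u_{i,r-1})<-2\qquad\text{for }x\in W_i\setminus|J^{r-1}|. \tag{3.10}$$
Indeed, (3.6) applies at $x$ to every function of the earlier rounds. The corresponding linear terms add up to $\sum_j\lambda_j(x)\gamma_{r-1}(x_j)$, which is within distance $1$ of $\gamma_{r-1}(x)$. By (3.5), round $r$ contributes at most $\sum_j9\lambda_j(x)\|\phi_{r,j}\|\le1$, apart from terms $\eta(x)$. By (3.9), all the terms $\eta(x)$ together contribute at most $1$. Since $-5+3=-2$, the claim follows.

Put $G=g_A$. As $\operatorname{supp}h_{r,i}\subset W_i\setminus|J^{r-1}|$, estimate (3.10) and Lemma 3.1 give (i).

*Step 3: the cover.* The sets $\bigcup_rJ_i^r$, $i\in I$, are pairwise disjoint. If $x\in J_i^r\setminus J_i^{r-1}$, then $x\notin|J^{r-1}|$, and the functions of all later rounds vanish near $x$. So (3.10) gives
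$$G^\circ(x;u_{i,r-1})<-2\qquad\text{for }x\in J_i^r\setminus J_i^{r-1}.$$
If $x$ never belongs to an island, (3.10) with large $r$ gives $G^\circ(x;e)<-2$. Since $u_{i,r-1}=e$ for $r>m_i$, it follows that $G^\circ(\cdot;e)<-2$ on the whole open set
$$V_0=\Omega\setminus\bigcup_iJ_i^{m_i}.$$
The rest of $\Omega$ is covered by the open sets
$$V_{r,i}=\{x\in(\operatorname{int}J_i^{r+1})\setminus J_i^{r-1}\mid G^\circ(x;u_{i,r-1})<-2\},\qquad(r,i)\in A .$$
This cover is locally finite and satisfies (ii).

A point of $J_i^r\setminus J_i^{r-1}$ can belong only to $V_{r-1,i}$, $V_{r,i}$ and $V_0$. It belongs to $V_0$ only if $r>m_i$, and then there is no set $V_{r,i}$. All other points belong only to $V_0$. Thus each point lies in at most two members. Finally, shrink the cover so that the closure of each new member lies in the corresponding old one. Local finiteness then gives (iii). ∎

For a solid torus in $\mathbb R^3$, a function with properties (ii) and (iii) can be written down directly.

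**Example 3.5.** In Euclidean $\mathbb R^3$ use the coordinates
$$\big((2+\varrho\cos\varphi)\cos\theta,\ (2+\varrho\cos\varphi)\sin\theta,\ \varrho\sin\varphi\big)$$
on $\Omega=\{\frac12<\varrho<\frac32\}$, with angles taken modulo $2\pi$. Let $0<\delta\ll\epsilon\ll1$ and $a_k=2\pi k/3$ for $k=0,1,2$. Take a smooth partition of unity $\lambda_k(\varphi)$ supported in $|\varphi-a_k|\le2\pi/5$. Take smooth periodic functions $q_k$ with $|q_k|\le2\pi$, $|q_k'|\le10/\delta$, and $q_k'(\theta)=-1$ for $|\theta-a_k|\ge\delta$. Put
$$G=\varrho-1+\epsilon\sum_k\lambda_k(\varphi)q_k(\theta).$$
Its zero set bounds a solid torus. The three islands and their neighborhoods are
$$J_k=\{|\theta-a_k|\le\delta,\ |\varphi-a_k|\le2\pi/5\}\subset V_k=\{|\theta-a_k|<2\delta,\ |\varphi-a_k|<3\pi/7\}.$$
Let $u_k$ be the value of $-\nabla\varrho$ at $\theta=\varphi=a_k$. On $V_k$ we have $\langle\nabla\theta,u_k\rangle=O(\delta)$, whence
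$$\langle\nabla G,u_k\rangle=-\cos(\varphi-a_k)+O(\epsilon)<-\tfrac15 .$$

Off the islands, $\partial_\theta G=-\epsilon$ and $\|\nabla G\|\le2$. There the derivative of $G$ along the constant vector $(-\sin\theta_*,\cos\theta_*,0)$ is at most $-2\epsilon/7+\epsilon/4<0$, provided $|\theta-\theta_*|<\epsilon/8$.

Cover the $\theta$-circle by finitely many open arcs shorter than $\epsilon/8$, with no triple overlaps and no overlaps where $|\theta-a_k|\le2\delta$. The corresponding sectors with the islands removed, together with $V_0,V_1,V_2$, cover each point of $\Omega$ once or twice. Shrinking this cover and rescaling $G$ gives (ii) and (iii).

## 4. Sharpness of the bound

We consider two situations.

**(a)** $\dim X=\infty$, $U=S_X$, and $M=\{g\le0\}$ is nonempty and bounded. Here $g:X\to\mathbb R$ is Lipschitz, and there is $c>0$ such that at each zero $x$ of $g$ some $u\in S_X$ satisfies $g^\circ(x;u)<-c$.

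**(b)** $X=\mathbb R^n$ with $n\ge3$, and $U\subset S_X$ satisfies $0\in\operatorname{int}\operatorname{conv}U$. The set $M$ is a compact smooth domain (an $n$-dimensional $C^\infty$ submanifold with boundary) with connected boundary and $\chi(M)=0$.

Situation (a) covers every closed bounded convex set with nonempty interior: translate an interior point to the origin, let $g$ be the Minkowski functional minus one, and take $u=-x/\|x\|$. In (b), the conditions on $U$ and $\chi(M)$ are necessary for the next theorem, by Theorem 2.3.

**Theorem 4.1.** *Assume (a) or (b). Let $\varepsilon>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are an $\varepsilon$-deformation $\Phi$ in $X$ and a continuous function $s:X\to\mathbb R$ whose minimizers on $N:=\Phi(M)$ are exactly the points of $\operatorname{bd}N$. Moreover, at every $\bar x\in\operatorname{bd}N$:*

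*(i) some $u\in U$ is admissible, so $\bar x$ is a local minimum of $s+LT_u(\cdot,N)$ for some $L>0$, and this function is finite and continuous near $\bar x$;*

*(ii) there is a subspace $P$ with $\dim P\le2$ such that no $w\in S_X\setminus P$ is good for $N$ at $\bar x$, and $s$ is not Lipschitz along any such $w$ around $\bar x$;*

*(iii) there is no $L>0$ for which $\bar x$ is a local minimum of $s+L\,\omega(d(\cdot,N))$.*

**Proof.** *Step 1: the homotopy.* We verify the assumptions of Theorem 3.4 on an open set $\Omega\supset\{g=0\}=\operatorname{bd}M$. After rescaling, any fixed negative constant suffices in (3.8).

In situation (a), let $\Omega$ be the open set of points $x$ where $g^\circ(x;u)<-c$ for some $u\in S_X$. A partition of unity, sublinearity and normalization give a continuous $v:\Omega\to S_X$ with $g^\circ(x;v(x))<-c$. In the same way, using the Hahn–Banach theorem, we get a norm continuous $\psi_0:\Omega\to S_{X^*}$ with $\langle\psi_0,v\rangle<0$.

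The unit sphere of an infinite-dimensional normed space is contractible [10]. So there is a homotopy $\psi_t:\Omega\to S_{X^*}$ with $\psi_1$ constant. Let $\ell$ be a Lipschitz constant of $g$, and put
$$\beta(x,t)=2(\ell+c)\begin{cases}2t\,\psi_0(x),&t\le\frac12,\\ \psi_{2t-1}(x),&t\ge\frac12.\end{cases}$$
For $t\le\frac12$ use $u=v(x)$. For $t\ge\frac12$ use any $u\in S_X$ with $\langle\psi_{2t-1}(x),u\rangle<-\frac12$. The left side of (3.8) is then less than $-c$, and one direction serves all $x$ at $t=1$.

In situation (b), write $M=\{g\le0\}$ with $g$ smooth and Lipschitz and with $0$ a regular value. Let $\Omega$ be a thin tubular neighborhood of $\operatorname{bd}M$. We use two theorems of Hopf [11, §§6–7]: the outward Gauss map of $\operatorname{bd}M$ has degree $\chi(M)$, and a degree zero map from a closed connected oriented $(n-1)$-manifold to $S^{n-1}$ is homotopic to a constant.

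Hence there is a homotopy $\psi_t:\overline\Omega\to\mathbb R^n\setminus\{0\}$ from $\nabla g$ to a constant. By compactness and the assumption on $U$, the quantity $\inf_{u\in U}\langle\psi_t(x),u\rangle$ is bounded above by a negative constant. Take $\beta(x,t)=\psi_t(x)-\nabla g(x)$.

In both situations, let $G,(V_j),(u_j)$ be given by Theorem 3.4 for $\varepsilon/2$.

*Step 2: removing the other directions.* We subtract from $G$ a lacunary series of Takagi–van der Waerden type which varies slowly along the directions in use.

Take a locally Lipschitz partition of unity $(\mu_j)$ with $\operatorname{supp}\mu_j\subset V_j$, and order its indices linearly. Let $\eta$ be the tolerance of Lemma 3.1 for $(V_j)$ and $\varepsilon/2$. By (3.1), there is a locally Lipschitz $\sigma>0$ with
$$\sigma\le\min\{\eta,\tfrac12\},\qquad\operatorname{lip}\sigma+\sigma\sum_j\operatorname{lip}\mu_j\le1 .$$
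Choose successively $\delta_k>0$, $k\ge1$, such that
$$k\delta_k\Big(1+\sum_{l<k}\delta_l^{-1}\Big)\le\frac{4^{-k}}k,\qquad\omega(k\delta_k)\le\frac{4^{-k}}k . \tag{4.1}$$

Put $G_0=G$. Given $G_{k-1}$, let $Y_k$ be the set of $z\in\Omega$ such that $G_{k-1}(z)=\frac12 4^{-k}\sigma(z)$ and $B(z,2^{-k})$ meets at most two of the $V_j$. For $z\in Y_k$, let $P_z$ be the span of the corresponding directions $u_j$. Choose a maximal subset $Z_k\subset Y_k$ with mutual distances at least $2^{1-k}$, and define
$$R_k(x)=\sup_{z\in Z_k}\Big(1-2^k\|x-z\|-\frac{d(x-z,P_z)}{\delta_k}\Big)^+,\qquad G_k=G_{k-1}-4^{-k}\sigma R_k ,$$
with $R_k=0$ if $Z_k=\emptyset$. Then $0\le R_k\le1$, and $R_k$ is $2\delta_k^{-1}$-Lipschitz. The functions $R=\sum_{k\ge1}4^{-k}R_k$ and $F=G-\sigma R$ are continuous, and $0\le R\le\frac13$.

Consider a segment in $V_j$ parallel to $u_j$. For each $z\in Z_k$, either the term of $z$ in $R_k$ vanishes on $V_j$, or $u_j\in P_z$. So $R_k$ is $2^k$-Lipschitz on the segment, and $R$ is $1$-Lipschitz there. If $\mu$ is the sum of any subfamily of the partition of unity, then $\mu\sigma R$ is $(\frac13+\frac12)$-Lipschitz on the segment. Consequently,
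$$(G-\mu\sigma R)^\circ(\cdot;u_j)<-1\qquad\text{on }V_j. \tag{4.2}$$
Thus Lemma 3.1 applies to $G$ and the functions $h_j=-\mu_j\sigma R$. Composing the two deformations, we get an $\varepsilon$-deformation $\Phi$ in $\Omega$ with $F\circ\Phi=g$ on $\Omega$.

Define $s=-g\circ\Phi^{-1}$ on $X$. Then $s=-F$ on $\Omega$, $N=\{s\ge0\}$ and $\operatorname{bd}N=\{s=0\}\subset\Omega$. This proves the statement about minimizers.

*Step 3: verification.* Let $\bar x\in\operatorname{bd}N\cap V_j$. By (4.2), $F(x+tu_j)\le F(x)-t$ for $x$ near $\bar x$ and small $t>0$. So $u_j$ is good by Proposition 2.1. Both $G$ and $\sigma R$ are Lipschitz along $u_j$ around $\bar x$, so $u_j$ is admissible. Proposition 2.2 gives (i).

Take a ball around $\bar x$ which meets at most two members of the cover, and let $P$ be the span of their directions. The functions $G_{k-1}-\frac124^{-k}\sigma$ converge uniformly to $F$, and $F$ changes sign at $\bar x$ along $u_j$. Hence, for large $k$, they have zeros tending to $\bar x$, and these zeros eventually lie in $Y_k$. By maximality of $Z_k$, there are $z_k\in Z_k$ with $z_k\to\bar x$, and $P_{z_k}\subset P$ for large $k$. Since $R_k(z_k)=1$,
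$$F(z_k)\le G_k(z_k)=-\tfrac124^{-k}\sigma(z_k)<0. \tag{4.3}$$

Fix $w\in S_X\setminus P$, which is possible because $\dim X\ge3$. Put $x_k=z_k+k\delta_kw$, so that $x_k\to\bar x$. For large $k$ we have $k\,d(w,P)\ge1$, so the term of $z_k$ in $R_k(x_k)$ vanishes. The other terms vanish because $k\delta_k\le2^{-k}$. Hence $R_k(x_k)=0$.

On a fixed ball around $\bar x$, the function $G_{k-1}$ has Lipschitz constant at most $C(1+\sum_{l<k}\delta_l^{-1})$, with $C$ independent of $k$. By (4.1), for large $k$,
$$F(x_k)\ge G_{k-1}(x_k)-\tfrac134^{-k}\sigma(x_k)\ge4^{-k}\Big(\frac{\sigma(z_k)}2-\frac{\sigma(x_k)}3-\frac Ck\Big)\ge\frac{4^{-k}\sigma(\bar x)}7 . \tag{4.4}$$

By (4.3) and (4.4), $z_k\in N$ while $z_k+k\delta_kw\notin N$. So (2.1) fails for $w$. Also,
$$\frac{|s(x_k)-s(z_k)|}{k\delta_k}\ge\frac{k\sigma(\bar x)}7\longrightarrow\infty .$$
This proves (ii). Finally, $d(x_k,N)\le k\delta_k$. For any $L>0$ and all large $k$, (4.1) and (4.4) give
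$$s(x_k)+L\,\omega(d(x_k,N))\le4^{-k}\Big(\frac Lk-\frac{\sigma(\bar x)}7\Big)<0=s(\bar x),$$
which proves (iii). ∎

We record the geometric content of the result. Call a nonempty closed bounded set $N\subset X$ *of class $C^0$* if each of its boundary points has a good direction. Let $\kappa(N)$ be the supremum, over the boundary points, of the dimension spanned by the good directions.

**Corollary 4.2.** *(i) In every real normed space of dimension at least two, the minimum of $\kappa$ over the sets of class $C^0$ is $2$.*

*(ii) Let $M\subset\mathbb R^n$, $n\ge3$, be a compact smooth domain with connected boundary. The minimum of $\kappa$ over the sets of class $C^0$ in $\mathbb R^n$ homeomorphic to $M$ is $2$ if $\chi(M)=0$, and $n$ otherwise.*

*(iii) Let $\dim X\ge3$. The closed unit ball is homeomorphic to a set $N\subset X$ of class $C^0$ with $\kappa(N)=2$ if and only if $X$ is infinite-dimensional.*

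**Proof.** All the lower bounds follow from Theorem 2.3 with $s=0$, and the upper bounds in (ii) and (iii) follow from Theorem 4.1. For the upper bound in (i), take a disc if $\dim X=2$. If $3\le\dim X<\infty$, apply Theorem 4.1 to a tubular neighborhood of a circle. If $\dim X=\infty$, apply it to the unit ball. ∎

**Remark 4.3.** Let $M\subset\mathbb R^3$ be a solid torus, and let $N$ be given by Theorem 4.1. By (4.2), $\operatorname{int}N$ is a bounded connected open set which lies locally on one side of the graph of a continuous function. No portion of its boundary is a Lipschitz graph, since such a portion would have an open set of good directions. It is therefore a counterexample to the three-dimensional partial regularity statement in [5, Section 7].

We have not traced the discrepancy to a particular step of the proof in [5]. The counterexample can be checked without Theorem 3.4, by applying Steps 2 and 3 above to the function in Example 3.5. The results of [5] for planar domains and for nonzero Euler characteristic are consistent with Theorem 2.3.
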